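# THE ORDER OF COOPERATIVE GROUPS IN FINITE GAME SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare cooperative groups, in Blackwell's sense, by their information on an opponent's strategy. The game systems have finitely many strategies and states, and the states are conditionally independent and identically distributed. We prove that two groups which are tied at infinitely many stages are tied at every stage. For the groups which leave out at least one possible partner, this and monotonicity are the only restrictions on an eventually periodic sequence of orders. In particular, two partners may alternate for ever as the better one for all decision problems at once. The better partner may also follow any badly approximable rotation of the circle. Against an opponent with two strategies, however, almost every sequence of better partners is impossible.

## 1. Introduction.

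In the game systems of Kai and Kanō [1], a player tries to learn an opponent's strategy from a sequence of states, and his partners help him by disclosing their own strategies. Lemma 2 of [1] says that a larger group never has less information. For the choice between two partners, [1] lists four cases, in each of which one partner is the better at all sufficiently late stages. Its numerical models are assigned to these cases from their first three stages. We ask what can be asserted about the order of the groups beyond that lemma. We keep to the class of the numerical models: finitely many strategies, and finitely many conditionally independent and identically distributed states. We use the order of Blackwell [2], so that our reversals hold for Shannon's information and for every reward simultaneously.

The closest earlier work compares the powers $P^{\otimes t}$ and $Q^{\otimes t}$ of two experiments. Moscarini and Smith [3] showed that for a fixed finite decision problem one of them is generically the better for all large $t$. Torgersen [4] and Azrieli [5] showed that Blackwell dominance may appear only after repetition. Mu, Pomatto, Strack and Tamuz [6] characterized eventual dominance for generic bounded pairs with two parameter values, and noted that dominance may hold at $t=2$ and fail at $t=3$. With three parameter values it may hold at $t=2$ and fail at every odd $t$; see Balsubramani [7]. In that setting strict dominance is never *reversed*. Indeed, opposite dominances at $s$ and $t$ give equivalence at $st$, and hence equality of the Hellinger transforms of $P$ and $Q$. In a game system the strategies of the other players are nuisance parameters which stay fixed through the game, and we shall see that this removes the obstruction.

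In section 2 we prove that a tie which occurs infinitely often is permanent (Theorem 1). In section 3 we determine all eventually periodic sequences of orders on the groups which omit some possible partner (Theorem 2). It follows that the four cases of [1] are not exhaustive, even if finitely many stages are disregarded. We then treat non-periodic sequences (Theorems 3 and 4). The last section discusses the scope of the results.

Several tools are borrowed. Section 2 uses the theorem on unit equations [8] in the manner of Laurent [9]. Section 3 uses the secret sharing scheme of Ito, Saito and Nishizeki [10]. Combinations of secret sharing schemes were used by Rauh [11] to prescribe amounts of information in a static setting. The oscillation itself comes from a lattice effect, of the kind familiar from Bahadur and Ranga Rao [12].

## 2. Ties in cooperative game systems.

A *finite system* has $N\ge4$ players. Their strategies $\theta_1,\dots,\theta_N$ are independent random variables, each with finitely many values of positive probability. Given the profile $\theta=(\theta_1,\dots,\theta_N)$, the states $S_1,S_2,\dots$ are independent with a common law $\pi_\theta$ on a finite set $S$. We put $\xi_t=(S_1,\dots,S_t)$ for $t\ge1$.

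Player 1 wishes to learn $\theta_N$, and $M=\{2,\dots,N-1\}$ is the set of his possible partners. With a group $C\subseteq M$ he observes $O_C(t)=(\theta_1,(\theta_i)_{i\in C},\xi_t)$. Let $\mu_C(t)$ be the law of the posterior distribution of $\theta_N$ given $O_C(t)$, and let $J_C(t)$ be the mutual information of $\theta_N$ and $O_C(t)$, in bits. For $N=4$, the quantities $J_{\{2\}}$ and $J_{\{3\}}$ are the $J_{12:4}$ and $J_{13:4}$ of [1].

DEFINITION 1. We write $C\preceq_tD$ if $\int\psi\,d\mu_C(t)\le\int\psi\,d\mu_D(t)$ for every continuous convex $\psi$. If also $D\preceq_tC$, the groups are *tied* at stage $t$. Otherwise we write $C\prec_tD$.

We recall some standard facts [2]. The relation $C\preceq_tD$ holds exactly when $O_C(t)$ can be simulated from $O_D(t)$ without knowing $\theta_N$. Equivalently, $D$ earns at least as much as $C$ in every decision problem about $\theta_N$. A tie means $\mu_C(t)=\mu_D(t)$. Since entropy is strictly concave, $C\prec_tD$ implies $J_C(t)<J_D(t)$.

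An *exponential sum* on $\mathbb R^d$ is a finite sum of terms $ce^{\langle\lambda,z\rangle}$, with real $c\neq0$ and distinct $\lambda\in\mathbb R^d$. A *fraction* is a map $f$ from $\mathbb R^d$ to a Euclidean space whose coordinates are ratios of exponential sums with nowhere vanishing denominators. It is *reduced* if no $v\ne0$ satisfies $f(z+\tau v)=f(z)$ for all $z$ and all real $\tau$. We allow $d=0$.

The following theorem is known; see [8].

LEMMA 1. *Let $\Gamma$ be a finitely generated subgroup of $\mathbb C^*$, and let $c_1,\dots,c_k\in\mathbb C^*$. The equation $c_1y_1+\dots+c_ky_k=1$ has only finitely many solutions in $\Gamma^k$ for which no nonempty subsum of the left side vanishes.*

LEMMA 2. *Let $f$ and $g$ be reduced fractions on $\mathbb R^d$ and $\mathbb R^e$, with values in the same space, where $e\le d$. Let $\Lambda\subset\mathbb R^d$ and $\Lambda'\subset\mathbb R^e$ be finitely generated groups.*

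(a) *There is a finite union $\mathcal H$ of proper affine subspaces of $\mathbb R^d$ with the following property. If $z\in\Lambda\setminus\mathcal H$, $z'\in\Lambda'$ and $f(z)=g(z')$, then $z'=\phi(z)$ for an affine bijection $\phi$ with $g\circ\phi=f$.*

(b) *The group $G_f$ of affine bijections $\phi$ with $f\circ\phi=f$ is finite.*

PROOF. (a) Consider the zeros of a nonzero exponential sum in a finitely generated group. At each zero, split the terms into minimal vanishing subsums. By Lemma 1, the ratios of the terms within each subsum have finitely many possible values. Prescribing the splitting and these ratios defines an affine subspace on which the sum vanishes identically.

Clear the denominators in $f(z)=g(z')$, apply this to each coordinate, and take intersections. The solutions in $\Lambda\times\Lambda'$ then lie in finitely many affine subspaces $V$, on each of which $f(z)=g(z')$ identically. Let $\mathcal H$ be the union of those projections of the $V$ to $\mathbb R^d$ which are proper.

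Suppose that $V$ projects onto $\mathbb R^d$. Since $f$ is reduced, $V$ has no direction $(v,0)$ with $v\neq0$. Its projection to $\mathbb R^e$ is therefore injective, and $d\le\dim V\le e\le d$. So $V$ is the graph of an affine bijection, which is the required $\phi$.

(b) The exponential sums with exponents in a given finitely generated group form a Laurent polynomial ring. It has unique factorization, and its units are the single terms. The ring belonging to a larger such group is a free module over it. Hence the relation $(P)\cap(Q)=(PQ)$, which expresses that $P$ and $Q$ are coprime, is preserved when the group is enlarged.

Write each nonzero coordinate of $f$ in lowest terms as $P_l/Q_l$. For $\phi\in G_f$, uniqueness of lowest terms gives $P_l\circ\phi=u_lP_l$ and $Q_l\circ\phi=u_lQ_l$, where $u_l$ is a single term. Consider the finite set of ratios of two terms of $P_l$ or $Q_l$, both with the same $l$. Composition with $\phi$ permutes this set. The ratios separate the points of $\mathbb R^d$, because $f$ is reduced. Thus $G_f$ acts faithfully on a finite set. □

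Call a nonzero, finitely supported, positive measure on $\mathbb R^d$ *spanning* if its support spans $\mathbb R^d$ linearly.

LEMMA 3. *Let $\nu_1,\dots,\nu_k$ be distinct spanning measures, and let $\kappa_1,\dots,\kappa_k$ be finitely supported signed measures. Suppose that for infinitely many $t$ the measure $\sum_j\kappa_j*\nu_j^{*t}$ is carried by one fixed finite union of proper affine subspaces. Then every $\kappa_j$ is zero.*

PROOF. Discard the $j$ with $\kappa_j=0$, and suppose that some remain. Choose a polynomial $h(z)=\prod_{i=1}^m(\langle w_i,z\rangle-b_i)$, with $w_i\ne0$, which vanishes on the subspaces. If there are none, take $h=1$. Put $\hat\nu(s)=\int e^{\langle s,z\rangle}d\nu(z)$. For infinitely many $t$ we have, identically in $s$,
$$0=h(\partial_s)\sum_j\hat\kappa_j(s)\hat\nu_j(s)^t=\sum_jQ_j(t,s)\hat\nu_j(s)^t .$$
Here $Q_j$ is a polynomial in $t$, and its coefficient of $t^m$ is $\hat\kappa_j\prod_i(\partial_{w_i}\hat\nu_j/\hat\nu_j)$. This analytic function is not identically zero, since $\nu_j$ is spanning.

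Fix $s$ at which all these coefficients are nonzero and the positive numbers $\hat\nu_j(s)$ are distinct. The term with the greatest $\hat\nu_j(s)$ dominates as $t\to\infty$, which is a contradiction. □

THEOREM 1. *In a finite system, two groups which are tied at infinitely many stages are tied at every stage $t\ge1$.*

PROOF. For a value $i$ of $(\theta_1,(\theta_j)_{j\in C})$, a nonempty $R\subseteq S$ and a value $l$ of $\theta_N$, put
$$A^{iR}_l(z)=\sum_\theta P(\theta)\prod_{s\in R}\pi_\theta(s)^{z_s}\qquad(z\in\mathbb R^R).$$
The sum is over the profiles which agree with $i$ and $l$ and have $\pi_\theta>0$ on $R$. Put $A^{iR}=\sum_lA_l^{iR}$ and $f^{iR}=(A_l^{iR}/A^{iR})_l$, omitting the pairs $(i,R)$ for which $A^{iR}$ is an empty sum.

Let $n(x)$ be the vector of letter counts of a word $x$. If $x$ uses exactly the letters of $R$, the observation $(i,x)$ has probability $A^{iR}(n(x))$ and posterior $f^{iR}(n(x))$. By inclusion and exclusion,
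$$\mu_C(t)=\sum_{i,R}\ \sum_{\emptyset\ne R'\subseteq R}(-1)^{|R\setminus R'|}\sum_{x\in (R')^t}A^{iR}(n(x))\,\delta_{f^{iR}(n(x))}.$$
The innermost sum is a linear combination of image measures $f_*(\nu^{*t})$. Here $f$ is the restriction of $f^{iR}$ to $\mathbb R^{R'}$, and $\nu$ gives mass $\pi_\theta(s)$ to the $s$-th unit vector. After passing to the quotient by the directions along which $f$ is constant, $f$ is reduced and $\nu$ is still spanning. Therefore
$$\mu_C(t)-\mu_D(t)=\sum_jc_j\,(f_j)_*(\nu_j^{*t})\qquad(t\ge1),\tag{1}$$
a finite sum with real $c_j$, reduced fractions $f_j$ and spanning measures $\nu_j$, none depending on $t$.

We show, by induction on the number of terms, that any such sum which vanishes for infinitely many $t$ vanishes for all $t\ge1$. Let $f$ be one of the $f_j$ whose domain has the greatest dimension. Call $j$ *related* if $f_j=f\circ\phi_j$ for an affine bijection $\phi_j$, and put
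$$\sigma_t=\frac1{|G_f|}\sum_{\phi\in G_f}\ \sum_{j\text{ related}}c_j\,(\phi\circ\phi_j)_*(\nu_j^{*t}).$$
This measure is invariant under $G_f$, and $f_*\sigma_t$ is the sum of the related terms of (1). An affine bijection $z\mapsto Lz+b$ sends $\nu^{*t}$ to $\delta_b*(L_*\nu)^{*t}$. Hence $\sigma_t$ has the form considered in Lemma 3, and all the $\sigma_t$ are carried by one finitely generated group $\Lambda$.

Apply Lemma 2(a) to the pair $(f,f)$ with $\Lambda'=\Lambda$. Apply it also to $(f,f_j)$ for each unrelated $j$, with $\Lambda'$ generated by the support of $\nu_j$. Let $\mathcal H$ be the union of the exceptional sets, and let $z\in\Lambda\setminus\mathcal H$. No unrelated term has an atom at $f(z)$, and every $z'\in\Lambda$ with $f(z')=f(z)$ belongs to the orbit $G_fz$. The mass of (1) at $f(z)$ is consequently $|G_fz|\,\sigma_t(\{z\})$.

So $\sigma_t$ is carried by $\mathcal H$ whenever (1) vanishes. By Lemma 3, $\sigma_t=0$ for all $t$. We remove the related terms and apply the induction hypothesis. □

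## 3. Reversals in cooperative game systems.

In the constructions of this section $\theta_N$ takes the values $0$ and $1$. In that case it is standard that $C\preceq_tD$ holds if and only if $r_C(t,p)\ge r_D(t,p)$ for all $p\in[0,1]$, where
$$r_C(t,p)=\sum_o\min\{pP(O_C(t)=o\mid\theta_N=0),\ (1-p)P(O_C(t)=o\mid\theta_N=1)\}.\tag{2}$$

DEFINITION 2. A finite system is *disclosing* if $\theta_N\in\{0,1\}$, every strategy is uniformly distributed, and the following holds. For $l=0,1$ there is a set of states which has probability at least $1/2$ under each profile with $\theta_N=l$, and probability zero under all other profiles.

In such a system $1-2^{-t}\le J_C(t)\le1$. Thus every group obtains the total information in the sense of [1].

Let $X_1,X_2,\dots$ be auxiliary independent and identically distributed letters from a finite alphabet $\mathcal A$. A *positive sum* is a function of nonempty words $x=(x_1,\dots,x_t)$ of the form $\sum_hq_h\prod_{\tau=1}^ta_h(x_\tau)$. The sum is finite, the $q_h\ge0$ are rational, and $a_h:\mathcal A\to[0,\infty)$. Sums and products of positive sums are positive sums. Fix a positive sum $F>0$ which depends only on the length $t$.

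DEFINITION 3. A *device* consists of

- a family $\mathcal U$ of subsets of $M$, closed under enlargement;
- rational numbers $w>0$ and $c\in[0,1]$;
- a sequence $\alpha(t)\in[0,1]$ such that $F\alpha$ and $F(1-\alpha)$ are positive sums;
- a positive sum $y$.

For $a,c,p\in[0,1]$ and $y\ge0$ we put
$$g_p(a,c,y)=\big(\min\{2|p-c|,\ |p-a|-y|p-c|\}\big)_+$$
if $p$ lies between $a$ and $c$, and $g_p(a,c,y)=0$ otherwise. This function is at most 1, is nonincreasing in $y$, and is 1-Lipschitz in each of $a$ and $y$. It vanishes when $a=c$. For $y>0$,
$$g_p(a,c,y)\le2/y,\qquad\text{and}\qquad g_p(a,c,y)=0\ \text{ if }\ |p-c|\ge1/y.\tag{3}$$

LEMMA 4. *Given finitely many devices, indexed by $\gamma$, put*
$$V_C(t,p)=\sum_{\gamma:\ C\in\mathcal U_\gamma}w_\gamma\,E\big[g_p\big(\alpha_\gamma(t),c_\gamma,y_\gamma(X_1,\dots,X_t)\big)\big].$$
*There is a disclosing system in which, for all $C,D\subsetneq M$ and $t\ge1$, we have $C\preceq_tD$ if and only if $V_C(t,p)\le V_D(t,p)$ for all $p$. If the data are rational, so are the probabilities of the system.*

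PROOF. Let $U(x)$ be the probability of the auxiliary word $x$, and let $e(a)=(1-a,a)$. For each device define the vectors
$$u^0_\gamma=w_\gamma FU\cdot\big(e(\alpha_\gamma)+y_\gamma e(c_\gamma)\big),\qquad u^1_\gamma=2w_\gamma FU\cdot e(c_\gamma).$$
Their coordinates $u^b_{\gamma l}$, $l=0,1$, are positive sums. We clear denominators, repeat terms and add zero terms. This gives integers $n_0,n_1$, common to all $\gamma,b,l$, with
$$n_0\,u^b_{\gamma l}(x)=\sum_{h\in\mathbb Z/n_1}\ \prod_{\tau=1}^ta_{\gamma blh}(x_\tau).$$
Choose a rational $\lambda>0$ such that always $\lambda\sum_{s\in\mathcal A}a_{\gamma blh}(s)\le1/2$.

The strategy of player 1 is $\gamma$, and that of player $N$ is $l$. The strategy of $i\in M$ consists of a residue $h_i\in\mathbb Z/n_1$, a bit $b_i$, and a bit $k_{iD}$ for each $D\subseteq M$ containing $i$. All of these are independent and uniform. Adding bits modulo 2, put
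$$h=\sum_{i\in M}h_i,\qquad b=\sum_{i\in M}b_i,\qquad \zeta=\Big(b+\sum_{i\in D}k_{iD}\Big)_{D\in\mathcal U_\gamma}.$$
Each state consists of $\zeta$ and one letter. The letter is $s\in\mathcal A$ with probability $\lambda a_{\gamma blh}(s)$, and otherwise it is a new symbol which names $l$. This system is disclosing.

Fix $C\subsetneq M$ and $\gamma$. Since some $h_i$ is unseen, $h$ is uniform and independent of $l$, $b$, $\zeta$ and the strategies in $C$. Given all of the latter, the letters form the word $x\in\mathcal A^t$ with probability $\lambda^t(n_0/n_1)u^b_{\gamma l}(x)$. Words containing a new symbol contribute nothing to (2).

If $C\in\mathcal U_\gamma$, the group computes $b$ from $\zeta$. If not, every $D\in\mathcal U_\gamma$ has a member outside $C$, and so $b$ is independent of $\zeta$ and the strategies in $C$. Write $m(u)=\min\{pu_0,(1-p)u_1\}$. Up to a positive factor depending only on $t$, the contribution of $\gamma$ to (2) in the two cases is respectively
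$$\sum_x\{m(u^0_\gamma(x))+m(u^1_\gamma(x))\}\qquad\text{and}\qquad\sum_xm(u^0_\gamma(x)+u^1_\gamma(x)).$$

Put $\ell(u)=pu_0-(1-p)u_1$. Then $m(u+v)-m(u)-m(v)$ equals $\min\{|\ell(u)|,|\ell(v)|\}$ if $\ell(u)\ell(v)<0$, and is zero otherwise. Since $\ell(e(a))=p-a$, the second contribution exceeds the first by $F(t)w_\gamma E[g_p(\alpha_\gamma(t),c_\gamma,y_\gamma)]$. Thus $r_C(t,p)=r(t,p)-\chi(t)V_C(t,p)$, where $r$ and $\chi>0$ do not depend on $C$. □

### A. Order of the groups in the periodic case.

The next lemma lets us switch a device off exactly at prescribed early stages.

LEMMA 5. *Let $T\ge1$ and $\varepsilon>0$, and let finitely many rational lists $(a(1),\dots,a(T))\in(0,1)^T$ be given. We can choose $F$, and for each list a sequence $\alpha$ as in Definition 3, all with rational data, such that $\alpha(t)=a(t)$ for $t\le T$ and $|\alpha(t)-a(T)|\le\varepsilon$ for $t\ge T$.*

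PROOF. For a large integer $Q$ put $F_j(t)=Q^{2jt-j^2}$ and $F=\sum_{j=1}^TF_j$. As $Q\to\infty$, the ratio $F_j(t)/F(t)$ tends to 1 if $j=\min\{t,T\}$ and to 0 otherwise, uniformly in $t\geq1$. Put $\alpha=\sum_ja_jF_j/F$. The linear equations $\alpha(t)=a(t)$, $t\le T$, have a rational solution with $a_j\to a(j)$. For large $Q$ all $a_j$ lie in $(0,1)$, and the assertions follow. □

THEOREM 2. *Let $\mathcal C$ be the family of proper subsets of $M$. Let $\le_1,\le_2,\dots$ be an eventually periodic sequence of reflexive and transitive relations on $\mathcal C$. There is a finite system in which $\preceq_t$ coincides with $\le_t$ on $\mathcal C$ for every $t\ge1$ if and only if*

(i) *$C\subseteq D$ implies $C\le_tD$ for all $t$, and*

(ii) *whenever $C\le_tD\le_tC$ holds for infinitely many $t$, it holds for all $t$.*

*The system can then be taken to be disclosing, with rational probabilities.*

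PROOF. Condition (i) is necessary because a group can ignore a member, and (ii) is necessary by Theorem 1. Conversely assume both, and let $\le_{t+m}$ equal $\le_t$ for $t\ge T$, where $m\ge2$.

*The clocks.* Put $j(t)=t$ for $t<T$. For $t\ge T$ let $j(t)$ be the integer in $[T,T+m)$ congruent to $t$ modulo $m$. Let $X_\tau$ be 1 with probability $1/m$ and 0 otherwise, and put
$$Z_j(t)=\begin{cases}t-j&(1\le j<T),\\ t-j-m(X_1+\dots+X_t)&(T\le j<T+m).\end{cases}$$
The event $Z_j(t)=0$ has positive probability exactly when $j=j(t)$. Call this probability $\rho_t$. By the de Moivre–Laplace theorem, $\rho_t\sqrt t$ is bounded below, and every point probability of $X_1+\dots+X_t$ is $O(t^{-1/2})$. Hence $E[2^{-|Z_j(t)|}]=O(t^{-1/2})$ for $j\ge T$, and the same bound is evident for $j<T$. So there is a constant $B$ such that
$$E\big[K^{-|Z_j(t)|};\ Z_j(t)\ne0\big]\le B\rho_t/K\qquad\text{for all }j,\ t\text{ and }K\ge2.\tag{4}$$

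*The devices.* Put $q=|\mathcal C|$ and $I=[1/8,7/8]$. Choose rational $\delta>0$ and $p_D$, $D\in\mathcal C$, such that the intervals $[p_D-\delta,p_D+\delta]$ are disjoint and contained in $[1/4,3/4]$. To $D$ we attach the three triples
$$(w,a,c)=\Big(32,\frac1{16},\frac34\Big),\quad\Big(32,\frac{15}{16},\frac14\Big),\quad\Big(\frac{70q}\delta,\ p_D-\delta,\ p_D+\delta\Big).$$
Let $\Psi_D(p)$ be the sum of $wg_p(a,c,0)$ over these triples. Then
$$\Psi_D\ge2\ \text{ on }I,\qquad\Psi_D(p_D)\ge70q,\qquad\Psi_D(p_C)\le64\quad(C\ne D).\tag{5}$$
Fix a rational $\varepsilon>0$ with $3\varepsilon(64+70q/\delta)\le1$.

For each $j<T+m$, each $D\in\mathcal C$ and each triple of $D$, we form a device with that $w$ and $c$, and with
$$\mathcal U=\{C\in\mathcal C:D\le_jC\}\cup\{M\},\qquad y=\varepsilon\big(K^{Z_j}+K^{-Z_j}\big).$$
The integer $K$ is chosen below. By (i), $\mathcal U$ is closed under enlargement. We take $\alpha$ from Lemma 5, for the list which has $a(t)=a$ if $t=j$ or $t=T$, and $a(t)=c$ otherwise.

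Fix $t$, and split each expectation in $V_C$ according as $Z_j(t)$ vanishes or not. This gives
$$V_C(t,p)/\rho_t=\sum_{D\le_tC}\Psi_{D,t}(p)+R_C(t,p).\tag{6}$$
Here $\Psi_{D,t}\ge0$ is the sum of $wg_p(\alpha(t),c,2\varepsilon)$ over the three devices of $j(t)$ and $D$. The Lipschitz property gives $|\Psi_{D,t}-\Psi_D|\le1$.

The remainder $R_C\ge0$ comes from events on which $y\ge\varepsilon K^{|Z_j|}\geq\varepsilon K$. Every $c$ lies in $[1/4,3/4]$. By (3) and (4) we can therefore fix $K$ so large that, for all $t$ and $C$, the remainder is at most 1 on $I$ and vanishes outside $I$.

*The comparison.* We apply Lemma 4. There are three cases.

(a) Suppose that $C\le_tC'$ fails. Then $C$ occurs in the sum (6) for $C$, but not in that for $C'$. By (5),
$$V_C(t,p_C)/\rho_t\ge70q-1>65q+1\ge V_{C'}(t,p_C)/\rho_t .$$
So $C\preceq_tC'$ fails.

(b) Suppose that $C\le_tC'$ holds and $C'\le_tC$ fails. The sum (6) for $C'$ contains every term of that for $C$, and in addition $\Psi_{C',t}$. This term is at least 1 on $I$, so it is everywhere at least $R_C$. Hence $C\preceq_tC'$.

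(c) Suppose that $C\le_tC'\le_tC$. If $t<T$, the devices with $j\ne t$ have $\alpha(t)=c$ and contribute nothing. The families $\mathcal U$ with $j=t$ contain both groups or neither. If $t\ge T$, the tie recurs by periodicity, so by (ii) every family $\mathcal U$ contains both groups or neither. In either case $V_C(t,\cdot)=V_{C'}(t,\cdot)$. □

COROLLARY. *Every eventually periodic sequence of linear orders on $\mathcal C$ which extend inclusion is the sequence of strict rankings of the amounts of information $J_C(t)$, $t=1,2,\dots$, in some disclosing system.*

PROOF. Condition (ii) holds trivially, and $C\prec_tD$ implies $J_C(t)<J_D(t)$. □

EXAMPLE 1. For simple alternation four devices suffice. Let $N=4$, $F=1$ and $K=2^{13}$, and let $W_t$ be the simple symmetric random walk. Give each partner $i=2,3$ two devices, with $\mathcal U=\{C:i\in C\}$, $w=1$, and $(\alpha,c)=(0,3/4)$ or $(1,1/4)$. Put $y=(K^Z+K^{-Z})/32$, where $Z=W_t$ for player 2 and $Z=W_t-1$ for player 3.

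Let $\rho$ be the greatest point probability of $W_t$, and let $t$ be even. The event $W_t=0$ has probability $\rho$, and it gives $V_{\{2\}}\ge\rho/16$ on $I$. By (3), $V_{\{3\}}$ vanishes outside $I$ and is at most
$$\rho\sum_{k\text{ odd}}128K^{-|k|}=\frac{256K\rho}{K^2-1}<\frac\rho{16}.$$
For odd $t$ the roles are exchanged. Thus $\{3\}\prec_t\{2\}$ at every even stage, and $\{2\}\prec_t\{3\}$ at every odd stage. In particular
$$(-1)^t\{J_{12:4}(t)-J_{13:4}(t)\}>0\qquad(t=1,2,\dots).$$

### B. Order of the groups in the non-periodic case.

Let $\|x\|$ be the distance from $x$ to the nearest integer. A number $\beta$ is *badly approximable* if $\|t\beta\|\ge c_0/t$ for some $c_0>0$ and all integers $t\ge1$. An example is $\sqrt2$.

THEOREM 3. *For every badly approximable $\beta$ there is a disclosing four person system such that, for every $t\ge1$,*
$$\{3\}\prec_t\{2\}\ \text{ if }\|t\beta\|<1/4,\qquad\{2\}\prec_t\{3\}\ \text{ if }\|t\beta\|>1/4.$$

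PROOF. We choose a large integer $R$ first, and a large integer $n$ afterwards. Put
$$k=R^2,\qquad c_i=\frac34+\frac i{8R}\quad(1\le i\le R),\qquad Y(x)=\frac{k^{4x}+k^{-4x}}{16k}.$$
Then $Y(1/4)\le1/8$, $Y(1/4)-Y(0)\ge1/64$, $Y(1/2)\ge k/16$ and $|Y'|\le4Y\ln k$.

Choose $q\in[1/3,2/3]$ with $nq\equiv\beta\pmod1$. Let $X_\tau$ be binomial with parameters $n,q$, and put $W_t=\sum_{\tau\le t}(X_\tau-nq)$, so that $W_t\in\mathbb Z-t\beta$. Take $F=1$. Each partner receives $2R$ devices of weight 1, whose family $\mathcal U$ consists of the groups containing him, with $(\alpha,c)=(0,c_i)$ or $(1,1-c_i)$. We take $y=Y(W_t)$ for player 2 and $y=Y(W_t-1/2)$ for player 3. Both are positive sums.

Fix $p$ and put
$$\varphi(x)=\sum_{i=1}^R\{g_p(0,c_i,Y(x))+g_p(1,1-c_i,Y(x))\}.$$
This function is even and nonincreasing in $|x|$, and
$$V_{\{2\}}=E\varphi(W_t),\qquad V_{\{3\}}=E\varphi(W_t-1/2).$$
By symmetry we may suppose $p\le1/2$. Then
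$$g_p(0,c_i,y)=(p-y(c_i-p))_+,\qquad c_i-p\ge1/4.\tag{7}$$

Put $\Delta=\big|\|t\beta\|-1/4\big|$, $d=1/4-\Delta$ and $d'=1/4+\Delta$. We have $\Delta\ge\|4t\beta\|/4\ge c_0/(16t)$. For the partner who is to be the better, the argument of $\varphi$ ranges in $d+\mathbb Z$ or in its negative. For the other it ranges in $d'+\mathbb Z$ or in its negative. If $\varphi(1/4)=0$, the latter partner has $V=0$, and the required inequality holds. So suppose $\varphi(1/4)>0$.

Put $\Sigma(d)=\sum_{x\in d+\mathbb Z}\varphi(x)$. Monotonicity gives
$$\Sigma(d)-\Sigma(d')\ge\varphi(d)-\varphi(1/4)-\sum_{m\ge1}\{\varphi(m-d')-\varphi(m-d)\}.\tag{8}$$
Each term (7) which is positive at $y=Y(1/4)$ contributes at least $(Y(1/4)-Y(d))/4$ to $\varphi(d)-\varphi(1/4)$. By the convexity of $Y$, this is at least $\Delta/64$.

(a) Case $p<1/8$. Only the terms (7) can be nonzero. At least one is positive at $x=1/4$, and all vanish for $x\ge1/2$. So (8) is at least $\Delta/64$.

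(b) Case $1/8\le p\le1/2$. All $R$ terms (7) are positive at $x=1/4$, so $\varphi(d)-\varphi(1/4)\ge R\Delta/64$. By (3), a term of $\varphi$ can be nonzero on $x\ge1/2$ only if its $c$ is within $16/k$ of $p$. For large $R$ there is at most one such term.

As a function of $y$, that term varies only on an interval of length at most 2, and there its slope is at most $1/y$ in absolute value. The intervals $[m-d',m-d]$ have length $2\Delta$ and lie in $[m-1/2,m]$. Their images under $Y$ are more than 2 apart, so at most one $m$ contributes to the last sum in (8). Since $|Y'|/Y\le4\ln k$, it contributes at most $8\Delta\ln k$. Fix $R$ so large that also $R/64-8\ln k\ge1/64$. Then (8) is again at least $\Delta/64$.

It remains to insert the weights. Let $\rho$ be the greatest point probability of $W_t$. With an absolute constant $B$,
$$0\le1-P(W_t=x)/\rho\le B(1+x^2)/(nt)\qquad(x\in\mathbb Z-t\beta).$$
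Indeed, the maximum is attained where $|x|\le1$, and the ratio of consecutive binomial probabilities is $1+O((1+|x|)/(nt))$ for $|x|\le\sqrt{nt}$. For greater $|x|$ the bound is trivial.

Since $\varphi(x)\le4R/Y(x)$, the two values of $V/\rho$ differ from $\Sigma(d)$ and $\Sigma(d')$ by at most $B'/(nt)$, where $B'$ depends only on $R$. Choose $n$ with $2B'/n<c_0/1024$. The intended partner then has strictly greater $V$ whenever $\varphi(1/4)>0$, in particular at $p=1/2$. Lemma 4 completes the proof. □

Thus non-periodic sequences occur. The next result shows that periodicity nevertheless cannot be deleted from Theorem 2.

THEOREM 4. *Fix the numbers of players, strategies and states, with two strategies for player $N$. There is a constant $b$ such that, for every $T\ge2$, at most $T^b$ sequences $(\preceq_1,\dots,\preceq_T)$ occur in finite systems of this size. Consequently, under fair coin tossing, almost no sequence in $\{2,3\}^{\mathbb N}$ is the sequence of strictly better partners in a finite four person system with binary $\theta_4$.*

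PROOF. We use the bound of Warren [13], in the form which allows zeros [14]: $m$ real polynomials of degree at most $e$ in $k$ variables take at most $(O(em))^k$ sign patterns in $\{-,0,+\}^m$. Our variables are the probabilities which define the system, so $k$ is fixed.

Merge the observations which differ only in the order of their states. For all groups and all $t\le T$ there remain $T^{O(1)}$ likelihood vectors $u=(u_0,u_1)$, with polynomial entries of degree $O(T)$. The functions (2) are piecewise linear and vanish at 0 and 1. It suffices to compare them at the points $p=u_1'/(u_0'+u_1')$, for the nonzero likelihood vectors $u'$. At such a point
$$(u_0'+u_1')\,r_C(t,p)=\sum_u\min\{u_1'u_0,\ u_0'u_1\},$$
where $u$ runs over the vectors belonging to $C$ and $t$.

The determinants $u_1'u_0-u_0'u_1$ take $T^{O(1)}$ sign patterns. For each pattern, all the comparisons are decided by the signs of $T^{O(1)}$ further polynomials of degree $O(T)$. A second application of the bound proves the first assertion. The second follows because $T^b2^{-T}\to0$ and there are countably many sizes. □

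## 4. Discussion.

The order of the groups is restricted as follows.

(1) Inclusion.

Lemma 2(b) of [1] cannot be strengthened by any further rule on the strict ranking of the groups which omit a partner, whether over finitely many stages or along an eventually periodic sequence. No computation of finitely many of these rankings shows by itself which partner is the better later.

(2) Ties.

Blackwell ties obey the additional law of Theorem 1, and the independence of the states is needed for it. For example, let $\theta_2$ and $\theta_4$ be uniform bits. At each odd stage let the state show $\theta_2+\theta_4$ modulo 2 with probability $1/2$, and in that case let the next state show $\theta_4$. Let all other states be blank. With the parity included in the state, this is a finite Markov chain, and $\emptyset$ and $\{2\}$ are tied exactly at the even stages.

(3) Complexity.

For an opponent with two strategies, the sequences which occur include irrational rotations, but their number grows only polynomially for each size of system. We have not characterized the non-periodic ones.

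Finally we note three limits of the results. Our systems contain zero probabilities, as the numerical tables of [1] do. The advantage of one group over another in them is exponentially small, since every group obtains the total information exponentially fast. Theorems 1 and 4 concern the Blackwell order, and we do not claim them for the order given by the numbers $J_C(t)$ alone.
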